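# Approximating Softmax Attention via Low-rank and Sparse Factorization: The Optimal Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax attention on $n$ tokens is an $n\times n$ matrix, and a common way to compress it is to add a sparse matrix to a non-negative low-rank one. This paper determines what such a sum can achieve on arbitrary inputs. Let $d$ be the head dimension and $\beta$ the inverse temperature. The low-rank part alone needs rank $\beta^{\Theta(d)}$ in the worst case. We prove that if the sparse part may occupy an $e^{-\Lambda}$ fraction of the entries, the worst-case rank at constant accuracy becomes
$$\exp\Theta\big(\sqrt{d\,\Lambda\log\beta}\big).$$
This holds for large $d$ and $n$, $\beta\ge d^3$, and $\log\beta\le\Lambda\le d\log\beta$. The upper bound extends to all parameters and to entropic transport plans. It is proved by a maximum principle for adaptively chosen positive features. The lower bound comes from point–hyperplane incidences.

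## 1 Introduction

Softmax attention assigns to each query a probability distribution over the keys (Vaswani et al., 2017). It is the central operation of Transformers. Up to row and column scalings, the same matrix appears in Gaussian kernel methods and in entropic optimal transport (OT).

The matrix has $n^2$ entries, so much work seeks smaller representations. Their size depends on the dimension $d$ and on the bound $\beta$ for the product of a query norm and a key norm.

**Low-rank attention.** Positive random features give non-negative factorizations of rank $e^{O(\beta)}$ (Scetbon and Cuturi, 2020; Choromanski et al., 2021). Nets and Nyström approximation give ranks that grow like $\beta^{O(d)}$ (Altschuler et al., 2019). For $d=O(\log n)$, Alman and Song (2023) obtain rank $n^{o(1)}$ when the entries are small enough to keep the logits $o(\log n)$, and they prove conditional hardness beyond that scale. Sui et al. (2026) study the least rank that preserves attention outputs. All low-rank methods face the obstacle that attention can be close to a permutation matrix.

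**Low-rank plus sparse attention.** Liu et al. (2021) met this obstacle in OT. They proposed to write a transport plan as a matrix of small non-negative rank plus a non-negative sparse matrix, and they used the fact that diagonal scalings preserve this form. Related sums were proposed for Sinkhorn kernels by Gasteiger et al. (2021) and for attention by Chen et al. (2021). The latter prove that the sum beats either part on a random model of clustered inputs. To our knowledge, the worst-case question has remained open: *how much rank does a given amount of sparsity save on every input?* The closest worst-case result we know uses a different, hierarchical representation and computes attention in time $\tilde O(n^{2-1/d})$ for fixed $d$ (Gupta et al., 2025).

We answer this question for the class of factorizations of Liu et al. The sparse part removes the large entries. What remains is a coupling of small mutual information, and we show that small mutual information reduces the dependence on the dimension from $d$ to $\sqrt d$. The results are the following.

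1. Every attention matrix and every entropic plan has an approximation with an $e^{-\Lambda}$ fraction of sparse entries and non-negative rank $\exp O(\sqrt{d\Lambda\log(e+\beta/\Lambda)}+\Lambda)$, for any $\Lambda\ge1$.
2. This exponent is optimal up to a constant factor in the range stated in the abstract. If also $\sqrt d\log\beta\le\log n\le d\log\beta$, the optimal total size is $n^{2-\Theta(\log n/(d\log\beta))}$. At $\beta=n^{1/\sqrt d}$ this is $n^{2-\Theta(1/\sqrt d)}$.

These results concern the size of the representation. We do not give a fast algorithm for finding it.

Several ingredients have a history. Square roots of the rank appear in the large-rectangle theorems of Lovett (2016), Rothvoss (2014) and Hunter et al. (2025), which concern Boolean matrices, set systems and their relatives. Splitting a measure by weak Gaussian observations is stochastic localization (Eldan, 2020), and one step of our proof is the feedback code of Schalkwijk and Kailath (1966). The lower bound combines the corruption method (Yao, 1983) with the lifting of incidences by squaring (Erickson, 1996).

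**Notation.** Logarithms are natural unless marked otherwise. For a matrix, $\|\cdot\|_0$ counts nonzero entries, $\|\cdot\|_1$ sums absolute values, $\|\cdot\|_{\rm op}$ is the operator norm, and $\|\cdot\|_*$ is the nuclear norm. An *offset* is a matrix of the form $[f_i+g_j]$. A *probability matrix* $\alpha$ is non-negative with total sum one. Its marginals are denoted by $\mu,\nu$, its *box* is $\operatorname{supp}\mu\times\operatorname{supp}\nu$, and its mutual information is $I(\alpha)=\mathrm{KL}(\alpha\|\mu\nu^\top)$. Under $\mathbb E_\alpha$, vectors $u\in\mathbb R^m$ and $v\in\mathbb R^n$ stand for the random variables $u_i$ and $v_j$ with $(i,j)\sim\alpha$.

## 2 Preliminaries

### 2.1 Attention and Entropic Transport

**Definition 1.** A *$(d,\beta)$-plan* is an $m\times n$ probability matrix
$$T_{ij}=\exp(H_{ij}+f_i+g_j),\qquad H_{ij}=\langle x_i,y_j\rangle,$$
where $x_i,y_j\in\mathbb R^d$ and $\|x_i\|\|y_j\|\le\beta$ for all $i,j$.

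If $P_{ij}=e^{H_{ij}}/\sum_l e^{H_{il}}$ is an attention matrix, then $P/m$ is a $(d,\beta)$-plan, which we call an *attention plan*. The entropic OT plan for squared Euclidean cost, regularization $\eta$, positive marginals and points of norm at most $D$ is a $(d,2D^2/\eta)$-plan.

### 2.2 Non-negative Low-rank and Sparse Factorization

The non-negative rank $\operatorname{rank}_+(L)$ is the least number of non-negative rank-one matrices that sum to $L$.

**Definition 2.** An *$(r,\rho)$-factorization of $T$ with error $\epsilon$* is a pair $L,S\ge0$ with
$$\operatorname{rank}_+(L)\le r,\qquad \|S\|_0\le\rho,\qquad\|T-L-S\|_1\le\epsilon .$$

For $m=n$, its *size* is $rn+\rho$. Up to a constant, this is the cost of storing it or multiplying it by a vector.

### 2.3 Positive Features

Suppose that $H_{ij}-\langle U_i,V_j\rangle$ is an offset, and let $g$ be a standard Gaussian vector. Then
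$$G_{ij}=T_{ij}\exp\big(\langle U_i+V_j,g\rangle-\tfrac12\|U_i+V_j\|^2\big)\tag{1}$$
is positive and has rank one, because the terms $\langle U_i,V_j\rangle$ cancel. Moreover,
$$\mathbb EG_{ij}=T_{ij},\qquad\mathbb EG_{ij}^2=T_{ij}^2e^{\|U_i+V_j\|^2}.\tag{2}$$
This is the Hubbard–Stratonovich identity behind positive random features. It is useful when the vectors are short.

## 3 Methodology

We begin with the upper bound and its consequences. We then describe the construction, and we end with the lower bound and the resulting optimal sizes. All proofs are in the appendix.

### 3.1 Approximation of Attention

**Theorem 1.** Let $T$ be a $(d,\beta)$-plan, $0<\rho\le mn$ and $0<\epsilon\le\frac12$. Put $\Lambda_\epsilon=\log\frac{2mn}{\epsilon\rho}$. Then $T$ has an $(r,\rho)$-factorization with error $\epsilon$ and
$$\log r\le C\log(1/\epsilon)\Big(\sqrt{d\Lambda_\epsilon\log(e+\beta/\Lambda_\epsilon)}+\Lambda_\epsilon\Big),\tag{3}$$
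where $C$ is an absolute constant. The sparse part is supported on the entries with $T_{ij}>1/\rho$.

The guarantee can be made to hold for every query.

**Corollary 2.** Let $P$ be an $n\times n$ attention matrix and $1\le s\le n$. Let $r$ be the bound (3) for $mn/\rho=n/s$ and error $\epsilon/2$. There are $L,S\ge0$ such that $\operatorname{rank}_+(L)\le(1+\log_2n)r$, each row of $S$ has at most $s$ nonzero entries, and each row of $P-L-S$ has $\ell_1$ norm at most $\epsilon$.

Thus every attention output is preserved to within $\epsilon$, simultaneously for all value vectors of norm at most one. For OT, the marginals can be kept exactly.

**Corollary 3.** In Theorem 1, $L+S$ can be given the same marginals as $T$, with rank $r+1$ and error $5\epsilon$.

### 3.2 Construction

**Adaptive factorization.** A fixed choice of $U,V$ in (1) may need squared lengths of order $\beta$. We therefore choose the vectors after making noisy observations of the row and the column.

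**Definition 3.** A *scheme* for a matrix $A\in\mathbb R^{m\times n}$ is a finite rooted tree with the following data.

- Each internal node has a *probe* $(u,v)\in\mathbb R^m\times\mathbb R^n$ and a finite Borel partition of $\mathbb R^2$ that indexes its children.
- Each leaf has vectors $U_i,V_j$ such that $A_{ij}-\langle U_i,V_j\rangle$ is an offset.

A *run on $(i,j)$* starts at the root. At each internal node it observes $(u_i+g,\ v_j+g')$, with fresh independent standard Gaussians $g,g'$, and moves to the corresponding child. Its *row energy* is the sum of $u_i^2$ along the path plus $\|U_i\|^2$ at the leaf. Its *column energy* is defined in the same way from $v_j$ and $V_j$.

Let $\mathcal E_A(\alpha)$ be the infimum, over schemes for $A$, of the expected total energy when $(i,j)\sim\alpha$. The following estimate is the main step.

**Proposition 4.** Let $T$ be a $(d,\beta)$-plan with logits $H$. If $I(\alpha)\le\Lambda$ and $\mathrm{KL}(\alpha\|T)\le\Lambda$ for some $\Lambda>0$, then
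$$\mathcal E_H(\alpha)\le1200\Big(\sqrt{d\Lambda\log(e+\beta/\Lambda)}+\Lambda\Big).$$

The proof measures progress in two ways. We are willing to spend energy $\lambda$ to remove one unit of mutual information, and energy $R$ to shrink the scale of the logits by a constant factor. If $\lambda R$ is a large multiple of $d$, some probe is worth its price unless a cheap scheme is already at hand. The total cost is about $\lambda\Lambda+R\log\beta$, and balancing the two terms gives the square root.

**Sampling.** Algorithm 1 turns schemes into random matrices of small non-negative rank. It feeds the schemes pure noise and corrects by the likelihood ratio, which is a row factor times a column factor.

> **Algorithm 1: Adaptive positive features**
>
> **Input:** schemes $\mathcal P_1,\dots,\mathcal P_t$ for $H$ and an energy cap $B$.
>
> For $k=1,\dots,t$, independently:
>
> 1. Descend $\mathcal P_k$, using independent standard Gaussians $(\xi,\xi')$ as the observations.
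> 2. At each visited node, set $\tilde u_i=u_i$ if the energy of row $i$ up to and including that node is at most $B$, and $\tilde u_i=0$ otherwise. Define $\tilde v_j$ likewise.
> 3. Let $W^k_{ij}$ be the product of $\exp(\tilde u_i\xi-\tilde u_i^2/2+\tilde v_j\xi'-\tilde v_j^2/2)$ over the visited internal nodes.
> 4. At the leaf, let $\chi^k_{ij}=1$ if the energies of row $i$ and column $j$ are both at most $B$, and $\chi^k_{ij}=0$ otherwise. Draw $G^k$ from (1).
>
> **Output:** $Z_{ij}=\Big(\prod_{k}W^k_{ij}\Big)\sum_{k}G^k_{ij}\,\chi^k_{ij}\prod_{l<k}(1-\chi^l_{ij})$.

**Proposition 5.** Let $p^k_{ij}$ be the probability that both energies are at most $B$ in a run of $\mathcal P_k$ on $(i,j)$. Then $\operatorname{rank}_+(Z)\le2^t$ and
$$\mathbb EZ_{ij}=T_{ij}\Big(1-\prod_k(1-p^k_{ij})\Big),\qquad\mathbb EZ_{ij}^2\le T_{ij}^2e^{(2t+4)B}.$$

### 3.3 Complexity Analysis

**Necessary rank.** The square root in (3) cannot be improved.

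**Theorem 6.** There are absolute constants $d_0$ and $c\in(0,1]$ with the following property. Let $d\ge d_0$, $\beta\ge d^3$ and $\rho=n^2e^{-\Lambda}$, where $\log\beta\le\Lambda\le d\log\beta$. Then there is an $n\times n$ attention plan $T$ with parameters $(d,\beta)$ such that every $(r,\rho)$-factorization with error $\frac12$ has
$$r\ge\min\Big\{\rho/n,\ \exp\big(c\sqrt{d\Lambda\log\beta}\big)\Big\}.$$
The conclusion also holds when $S$ has arbitrary signs, provided that $\|L\|_1\le10$.

By Markov's inequality, any unbiased non-negative estimator $L$ of $T$ satisfies $\|L\|_1\le10$ with probability at least $0.9$. The theorem therefore covers signed corrections of positive random features.

**Optimal rank and size.** Fix $\epsilon\in(0,\frac12]$. Over all $n\times n$ attention plans with parameters $(d,\beta)$, let $r^*$ be the worst-case least rank at sparsity $n^2e^{-\Lambda}$ and error $\epsilon$. Let $M^*$ be the worst-case least size at error $\epsilon$. The constants below depend only on $\epsilon$.

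**Corollary 7.** In (i) and (ii), let $d$ be sufficiently large and $\beta\ge d^3$.

(i) If $\log\beta\le\Lambda\le d\log\beta$ and $\log n\ge2\sqrt{d\Lambda\log\beta}$, then $\log r^*=\Theta(\sqrt{d\Lambda\log\beta})$.

(ii) If $\sqrt d\log\beta\le\log n\le d\log\beta$, then $M^*=n^{2-\Theta(\log n/(d\log\beta))}$.

(iii) If $d,\beta\le A\log n$ for a fixed $A\ge2$, then $M^*\le n^{2-\Omega(1/(A\log A))}$ for large $n$.

For example, $d=\lceil\log n\rceil$ and $\beta=d^3$ give $M^*=n^{2-\Theta(1/\log\log n)}$. By (iii), the size is truly subquadratic whenever $d$ and $\beta$ are at most fixed multiples of $\log n$, however large those multiples are.

## Conclusion

A sparse correction changes the logarithm of the worst-case non-negative rank of attention from order $d\log\beta$ to the geometric mean of $d\log\beta$ and $\log(n^2/\rho)$. We proved matching bounds over the range of Corollary 7. Tight bounds for $\beta<d^3$, for $\log\beta\gg\log(n^2/\rho)$, and for signed factors remain open, as does a fast construction.

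## A Omitted Proofs

### A.1 Miscellaneous Helpful Lemmas

For a matrix $A$ defined on the box of $\alpha$, put
$$N_\alpha(A)=\inf\Big\{\sum_i\mu_i\|U_i\|^2+\sum_j\nu_j\|V_j\|^2:\ A_{ij}-\langle U_i,V_j\rangle\text{ is an offset on the box}\Big\}.$$
Subtract an offset from $A$ so that its row and column means under $\mu\nu^\top$ vanish. Let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be the singular values of this centered kernel, as an operator from $L^2(\nu)$ to $L^2(\mu)$.

The next lemma is the variational formula for the nuclear norm together with the best-approximation theorem of Mirsky (1960). Offsets do not affect it, since centering $U$ and $V$ only lowers their second moments.

**Lemma 8.** We have $N_\alpha(A)=2\sum_l\sigma_l(A)$, so $N_\alpha$ is a seminorm. If $A'$ has rank at most $k$, then $2\sum_{l>k}\sigma_l(A)\le N_\alpha(A-A')$.

**Lemma 9** (Tropp, 2012, Theorem 1.1). Let $X_j$ be independent Hermitian positive semidefinite matrices of order $N$ with $\|X_j\|_{\rm op}\le b$, and let $a=\|\sum_j\mathbb EX_j\|_{\rm op}$. For $t\ge1$,
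$$\Pr\Big(\big\|\textstyle\sum_jX_j\big\|_{\rm op}\ge ta\Big)\le N(e/t)^{ta/b}.$$

**Lemma 10** (Altschuler et al., 2017, Algorithm 2 and Lemma 7). Let $F\ge0$ and let $p,q$ be probability vectors. There are non-negative diagonal matrices $D_1,D_2$ and non-negative vectors $a,b$ such that $F'=D_1FD_2+ab^\top$ has marginals $p,q$ and
$$\|F'-F\|_1\le2\big(\|F\mathbf 1-p\|_1+\|F^\top\mathbf 1-q\|_1\big).$$

**Lemma 11** (Weak observations). Let $s$ be a matrix with $\mathbb E_\alpha s=0$, and let $s^{(1)},s^{(2)}$ be its conditional means given the row and given the column. Observe $w=\sqrt h\,s_{ij}+g$, where $(i,j)\sim\alpha$ and $g$ is an independent standard Gaussian. Let $\alpha_w$ be the posterior, with marginals $\mu_w,\nu_w$. For every fixed $A$, as $h\to0$,
$$\mathbb EI(\alpha_w)=I(\alpha)+\tfrac h2\,\mathbb E_\alpha\big[s^2-(s^{(1)})^2-(s^{(2)})^2\big]+o(h),$$
$$\mathbb E[\mu_w^\top A\nu_w]=\mu^\top A\nu+h\sum_{ij}\mu_i\nu_jA_{ij}s^{(1)}_is^{(2)}_j+o(h).$$

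**Proof:** The posterior is proportional to $\alpha_{ij}\exp(\sqrt h\,ws_{ij}-hs_{ij}^2/2)$. It has bounded derivatives in $(\sqrt h\,w,h)$, so
$$(\alpha_w-\alpha)_{ij}=\sqrt h\,w\,\alpha_{ij}s_{ij}+O\big(h(1+w^2)\big).$$
Also $\mathbb E\alpha_w=\alpha$ and $\mathbb Ew^2\to1$, and the moments of $w$ stay bounded. This gives the second formula.

On distributions supported in $\operatorname{supp}\alpha$, the entropy is bounded, and it is smooth near $\alpha$ with Hessian $-\operatorname{diag}(1/\alpha)$. Its second-order Taylor remainder is therefore $O(\|\alpha_w-\alpha\|^3)$ everywhere. The linear term has mean zero, so the expected entropy changes by $-\frac h2\mathbb E_\alpha s^2+o(h)$. The same computation for the two marginals gives the first formula. ∎

### A.2 Missing Proofs in Sec. 3.1

This subsection uses Propositions 4 and 5, which are proved in A.3.

**Proof of Theorem 1:** Call an entry *heavy* if $T_{ij}>1/\rho$. There are at most $\rho$ heavy entries. Let $T^0$ be $T$ with these entries set to zero. Let $B$ be three times the bound of Proposition 4 at $\Lambda=\Lambda_\epsilon$.

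Suppose that $0\le T^{k-1}\le T^0$ has been defined and $\|T^{k-1}\|_1>\epsilon/2$. Put $\alpha=T^{k-1}/\|T^{k-1}\|_1$. Then $\alpha_{ij}\le2T_{ij}/\epsilon$ and $\alpha_{ij}\le2/(\epsilon\rho)$. Hence
$$\mathrm{KL}(\alpha\|T)\le\log(2/\epsilon)\le\Lambda_\epsilon,\qquad I(\alpha)\le\mathrm{KL}(\alpha\|\text{uniform})\le\Lambda_\epsilon .$$
By Proposition 4, some scheme $\mathcal P_k$ has expected energy at most $B/2$ under $\alpha$. Set $T^k_{ij}=T^{k-1}_{ij}(1-p^k_{ij})$. Markov's inequality gives $\|T^k\|_1\le\frac12\|T^{k-1}\|_1$. After $t\le\lceil\log_2(2/\epsilon)\rceil$ steps we reach $\|T^t\|_1\le\epsilon/2$.

Apply Algorithm 1 to these schemes. Let $S$ equal $T-\mathbb EZ$ on the heavy entries and zero elsewhere. By Proposition 5, $S\ge0$ and $T-\mathbb EZ-S=T^t$.

Let $L$ be the average of $M=\lceil4\epsilon^{-2}e^{(2t+4)B}\rceil$ independent copies of $Z$. Then
$$\mathbb E\|L-\mathbb EZ\|_1\le\sum_{ij}T_{ij}\,e^{(t+2)B}/\sqrt M\le\epsilon/2 .$$
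Some realization therefore has total error at most $\epsilon$. Its non-negative rank is at most $2^tM$, which satisfies (3). ∎

**Proof of Corollary 2:** Apply Theorem 1 to the attention plan formed by the $m$ rows not yet treated, with $\rho=ms$ and error $\epsilon/2$. Heavy entries have $P_{ij}>1/s$, so each row has at most $s$ of them. After multiplication by $m$, at least half of the rows have error at most $\epsilon$. Keep the factorization on those rows and repeat on the others. There are at most $1+\log_2n$ rounds. ∎

**Proof of Corollary 3:** Apply Lemma 10 to $F=L+S$. The pair $(D_1LD_2+ab^\top,\ D_1SD_2)$ has the required rank and sparsity, and the error grows by at most $4\epsilon$. ∎

### A.3 Missing Proofs in Sec. 3.2

We first collect the properties of $\mathcal E$ that the maximum principle needs.

**Lemma 12.**

(a) $\mathcal E_A(\alpha)$ is bounded and upper semicontinuous in $\alpha$, and subadditive in $A$.

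(b) Let $w$ be a Borel function of the two observations of a probe $(u,v)$, and let $\alpha_w$ be the posterior given $w$. Then
$$\mathcal E_A(\alpha)\le\mathbb E_\alpha[u^2+v^2]+\mathbb E\,\mathcal E_A(\alpha_w).$$

(c) $\mathcal E_A(\alpha)\le N_\alpha(A)$.

(d) Let $H$ be the logits of a $(d,\beta)$-plan. If $A'$ has rank at most $k$, where $k>0$ is real, then
$$\mathcal E_H(\alpha)\le N_\alpha(H-A')+3k\big(1+\log(1+\beta/k)\big).$$

**Proof:** (a) A scheme has a finite matrix $e$ of expected energies, and $\mathcal E_A(\alpha)$ is the infimum of the linear functions $\langle\alpha,e\rangle$. For subadditivity, attach a scheme for the second matrix to every leaf of a scheme for the first, and concatenate the leaf vectors.

(b) Choose schemes whose energy matrices $e^1,e^2,\dots$ are dense in the set of all such matrices. Make the probe, and continue with whichever of the first $l$ schemes minimizes $\langle\alpha_w,e\rangle$. This is a scheme, and its cost is $\mathbb E_\alpha[u^2+v^2]+\mathbb E\min_{k\le l}\langle\alpha_w,e^k\rangle$. Let $l\to\infty$ and use dominated convergence.

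(c) Extend a factorization on the box by zero. The residual is the sum of a matrix supported on rows outside $\operatorname{supp}\mu$ and a matrix supported on columns outside $\operatorname{supp}\nu$. The first has a factorization whose row vectors vanish on $\operatorname{supp}\mu$. Scaling its row vectors up and its column vectors down makes its cost arbitrarily small. The second is symmetric, and (a) finishes the proof.

(d) We claim that for all vectors $a,b$, all $\alpha$, all $t>0$ and all integers $l\ge0$,
$$\mathcal E_{ab^\top}(\alpha)\le l+2^{-l}t\operatorname{Var}_\alpha(a)+\mathbb E_\alpha b^2/t .$$
For $l=0$, or if $\operatorname{Var}_\alpha(a)=0$, take $U=\sqrt t\,(a-\mathbb E_\alpha a)$ and $V=b/\sqrt t$. Otherwise probe with $u=(a-\mathbb E_\alpha a)/\sqrt{\operatorname{Var}_\alpha a}$ and $v=0$. This costs one unit. Estimating $u$ by half of its observation shows that the expected posterior variance of $a$ is at most $\frac12\operatorname{Var}_\alpha(a)$. The claim follows from (b) by induction on $l$.

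For a singular component with value $\sigma$, take $t=(1+\sigma)^2$ and $l=\lceil\log_2t\rceil$. Its cost is at most $3+3\log(1+\sigma)$. Use this for the top $\lfloor k\rfloor$ components of $H$, and use (c) and Lemma 8 for the rest. Finally, $\sum_l\sigma_l(H)\le\max_i\|x_i\|\max_j\|y_j\|\le\beta$, so Jensen's inequality and the monotonicity of $k\log(1+\beta/k)$ give (d). ∎

**Proof of Proposition 4:** Let $\mathcal U\subset\mathbb R^m$ be spanned by the constants and the $d$ coordinates of the $x_i$. Define $\mathcal V\subset\mathbb R^n$ in the same way from the $y_j$. Let $\mathcal L$ be spanned by the offsets and the matrices $uv^\top$ with $u\in\mathcal U$ and $v\in\mathcal V$.

A *state* is a pair $(\alpha,\pi)$ of probability matrices such that, on the box of $\alpha$, $\pi$ is positive and $\log\pi$ agrees with an element of $\mathcal L$. In particular, $(\alpha,T)$ is a state for every $\alpha$. For a state, define
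$$\ell=\mathrm{KL}(\alpha\|\pi),\qquad\Gamma=\langle\alpha-\mu\nu^\top,\log\pi\rangle,\qquad\Delta=\mathrm{KL}(\mu\nu^\top\|\pi)+I(\alpha)+\ell .$$
Expanding the divergences gives $\Delta=\Gamma+2\ell$. Since $0\le\ell\le\Delta$, we also have $\Gamma\ge-\Delta$.

Fix $\kappa>0$ and put $\lambda=12\sqrt{d/\kappa}$ and $R=\lambda\kappa$, so that $\lambda R=144d$. Consider the potential
$$\Phi(\alpha,\pi)=\lambda I(\alpha)+20\lambda\ell+R\log(1+\Delta/\kappa)+N_\alpha(H-\log\pi).$$
We will show that every state satisfies
$$\mathcal E_H(\alpha)-\Phi(\alpha,\pi)\le10R+288\kappa\big(1+\log(1+\beta/\kappa)\big).\tag{4}$$

**(i) The left side of (4) attains its maximum.** Take a maximizing sequence $(\alpha^k,\pi^k)$ that converges to some $(\alpha,\pi)$. Since $\mathcal E_H$ is bounded, $\Phi$ and hence $\Delta$ are bounded along the sequence. Lower semicontinuity of KL shows that $\pi>0$ on the box of $\alpha$. This box is eventually contained in that of $\alpha^k$, and the restriction of $\mathcal L$ to it is closed. Thus $(\alpha,\pi)$ is a state.

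The first three terms of $\Phi$ are lower semicontinuous. For the fourth, there are $c_k\to1$ with $\mu^k\ge c_k\mu$ and $\nu^k\ge c_k\nu$, so
$$N_{\alpha^k}(H-\log\pi^k)\ge c_kN_\alpha(H-\log\pi^k)\to N_\alpha(H-\log\pi).$$
By Lemma 12(a), $(\alpha,\pi)$ is a maximizer. We work at this state in steps (ii)–(iv).

**(ii) The optimality condition.** Take $u\in\mathcal U$ and $v\in\mathcal V$ with mean zero under $\alpha$. Put $s_{ij}=u_i+v_j$ and $e_0=\mathbb E_\alpha[u^2+v^2]$. Make the probe $(\sqrt{2h}\,u,\sqrt{2h}\,v)$, and let $w$ be the sum of its two observations divided by $\sqrt2$. Then $w=\sqrt h\,s_{ij}+g$ for a standard Gaussian $g$.

Let $\alpha_w$ and $\pi_w$ be the posteriors under the priors $\alpha$ and $\pi$. Expectations over $w$ use the prior $\alpha$. The box does not change, and on it
$$\log\pi_w=\log\pi-h\,uv^\top+\text{offset}.\tag{5}$$
So $(\alpha_w,\pi_w)$ is a state. Lemma 12(b) and maximality give
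$$\mathbb E\Phi(\alpha_w,\pi_w)-\Phi(\alpha,\pi)\ge-2he_0.\tag{6}$$
We now bound the expected change of each term of $\Phi$.

- Since $s^{(1)}=u+\mathbb E_\alpha[v\mid i]$, we have $\mathbb E_\alpha(s^{(1)})^2\ge\mathbb E_\alpha[u^2+2uv]$, and similarly for $s^{(2)}$. By Lemma 11, $I$ changes by at most $-h\,\mathbb E_\alpha[uv]+o(h)$.
- By the chain rule for KL, $\ell$ does not increase in expectation.
- By (5) and Lemma 11, $\Gamma$ changes by $-h(Q+\mathbb E_\alpha[uv])+o(h)$, where $Q=\sum_{ij}\mu_i\nu_js^{(1)}_is^{(2)}_j\log\pi_{ij}$. Put $\theta=R/(\kappa+\Delta)$, and note that $\theta\le\lambda$. By concavity and $\Delta=\Gamma+2\ell$, the third term of $\Phi$ changes by at most $-h\theta(Q+\mathbb E_\alpha[uv])+o(h)$.
- Append the coordinates $\sqrt h\,u$ and $\sqrt h\,v$ to a factorization of $H-\log\pi$. By (5), the result factorizes $H-\log\pi_w$ for every $w$. Since $\mathbb E\alpha_w=\alpha$, the last term of $\Phi$ grows by at most $he_0$.

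Substitute these bounds in (6), divide by $h$, and let $h\to0$. This gives
$$(\lambda+\theta)\,\mathbb E_\alpha[uv]+\theta Q\le3\,\mathbb E_\alpha[u^2+v^2].\tag{7}$$

**(iii) Canonical correlations.** The mean-zero parts of $\mathcal U$ in $L^2(\mu)$ and of $\mathcal V$ in $L^2(\nu)$ have dimension at most $d$. By the singular value decomposition, they have orthonormal bases $(a_k)$ and $(b_l)$ with $\mathbb E_\alpha[a_kb_l]=\gamma_k1_{k=l}$ and $\gamma_k\in[0,1]$. Set $\gamma_k=0$ for unpaired indices, and pad coordinate vectors with zeros to length $d$.

On the box, write $\log\pi=\sum_{kl}J_{kl}\,a_kb_l^\top+\text{offset}$. Then $\Gamma=\sum_k\g_kJ_{kk}$, where we abbreviate $\g_k=\gamma_k$. For $u=\sum_k\hat u_ka_k$ and $v=\sum_l\hat v_lb_l$, inequality (7) reads
$$(\lambda+\theta)\sum_k\gamma_k\hat u_k\hat v_k+\theta\sum_{kl}(\hat u_k+\gamma_k\hat v_k)J_{kl}(\hat v_l+\gamma_l\hat u_l)\le3\sum_k(\hat u_k^2+\hat v_k^2).\tag{8}$$
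The choice $u=a_k$, $v=b_k$ gives
$$\theta J_{kk}\le\frac{6-\lambda\gamma_k}{(1+\gamma_k)^2}\le6-\frac{\lambda\gamma_k}4 .$$
Multiply by $\gamma_k$, use $6\gamma\le72/\lambda+\lambda\gamma^2/8$, and sum over $k$:
$$\theta\Gamma+\frac\lambda8\sum_k\gamma_k^2\le\frac{72d}\lambda=\frac R2 .$$
This has two consequences. First, $\Gamma\le(\kappa+\Delta)/2$, which we combine with $\Delta=\Gamma+2\ell$. Second, $\theta\Gamma\ge-\theta\Delta\ge-R$, which bounds the sum. We obtain
$$\Delta\le\kappa+4\ell,\qquad\sum_k\gamma_k^2\le12\kappa.\tag{9}$$

**(iv) A cheap scheme at the maximizer.** Let $\mathcal K=\{k:\gamma_k>\frac12\}$. By (9), $|\mathcal K|\le48\kappa$. Let $J^\circ$ be $J$ with the rows and columns in $\mathcal K$ set to zero, so that $J-J^\circ$ has rank at most $96\kappa$.

Let $(z,z')$ be a pair of singular vectors of $J^\circ$ with positive singular value. Both vanish on $\mathcal K$. For $k\notin\mathcal K$, solve
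$$\hat u_k+\gamma_k\hat v_k=z_k,\qquad\hat v_k+\gamma_k\hat u_k=z'_k,$$
and put $\hat u_k=\hat v_k=0$ on $\mathcal K$. Each system has eigenvalues $1\pm\gamma_k\ge\frac12$, so $\hat u_k^2+\hat v_k^2\le4(z_k^2+z_k'^2)$. From (8) and $\theta\le\lambda$,
$$\theta\,z^\top J^\circ z'\le4\sum_k(3+\lambda\gamma_k)(z_k^2+z_k'^2).$$
Sum over the orthonormal singular pairs and use (9):
$$\theta\|J^\circ\|_*\le8\Big(3d+\lambda\sum_k\gamma_k\Big)\le8\big(3d+\lambda\sqrt{12\kappa d}\big)\le360d .$$
Therefore $\|J^\circ\|_*\le\frac52\lambda(\kappa+\Delta)\le5R+10\lambda\ell$.

Take $A'=\sum_{kl}(J-J^\circ)_{kl}\,a_kb_l^\top$. By Lemma 8,
$$N_\alpha(H-A')\le N_\alpha(H-\log\pi)+2\|J^\circ\|_*\le\Phi(\alpha,\pi)+10R .$$
Lemma 12(d) with $k=96\kappa$ proves (4) at the maximizer, and hence at every state.

**(v) Choice of $\kappa$.** Apply (4) to $(\alpha,T)$, with $\alpha$ as in the proposition. Here $N_\alpha(H-\log T)=0$ and $\Gamma\le2\beta$, so $\Delta\le2\beta+2\Lambda$. Let $\omega=\log(e+\beta/\Lambda)\ge1$ and $\kappa=\Lambda/\omega$. Both $\log(1+\Delta/\kappa)$ and $\log(1+\beta/\kappa)$ are at most $\log(1+2\omega e^\omega)\le3\omega$. Since $\lambda\Lambda=R\omega=12\sqrt{d\Lambda\omega}$, we conclude that
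$$\mathcal E_H(\alpha)\le21\lambda\Lambda+13R\omega+1152\kappa\omega=408\sqrt{d\Lambda\omega}+1152\Lambda .\qquad∎$$

**Proof of Proposition 5:** The matrices $W^k$, $G^k$ and $\chi^k$ are non-negative and have rank at most one. The matrix $1-\chi^k$ indicates the complement of a rectangle, so its non-negative rank is at most two. Non-negative rank is submultiplicative under entrywise products. Hence $\operatorname{rank}_+(Z)\le\sum_k2^{k-1}\le2^t$.

Fix $(i,j)$. Then $W^k_{ij}$ is the density, relative to pure noise, of a run with the truncated probes $(\tilde u_i,\tilde v_j)$. Couple this run with the ordinary run on $(i,j)$ by using the same noise. The two agree until an energy exceeds $B$, and at that point both have failed. Thus $\mathbb EW^k_{ij}=1$ and $\mathbb E[W^k_{ij}\chi^k_{ij}]=p^k_{ij}$. Independence and (2) give the formula for the mean.

Next, $(W^k_{ij})^2$ equals the likelihood ratio of the doubled truncated probes, which has mean one, times $\exp\sum(\tilde u_i^2+\tilde v_j^2)\le e^{2B}$. At most one term of the sum defining $Z_{ij}$ is nonzero, and for that term $\|U_i+V_j\|^2\le4B$. Conditioning on the paths and using (2) gives the bound on the second moment. ∎

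### A.4 Missing Proofs in Sec. 3.3

**Proof of Theorem 6:** A factorization with $S\ge0$ and error $\frac12$ has $\|L\|_1\le\frac32$. It therefore suffices to treat signed $S$ with $\|L\|_1\le10$. We take $d_0$ large, which also makes $\beta$ large.

**(i) Parameters.** Choose a prime $p\in[\beta^{1/20}/2,\beta^{1/20}]$, so that $p\ge\max\{400,\beta^{1/40}\}$. Put
$$b=\Big\lfloor\min\Big\{\frac\Lambda{\log\beta},\frac d{10^6}\Big\}\Big\rfloor,\qquad k=\lfloor\sqrt{d/b}\rfloor-1,$$
$$D=kp^2,\qquad\delta=D^{-b},\qquad N=\min\{n,\lfloor p^{bk/4}\rfloor\}.$$
Then $b\ge1$, $k\ge999$, $b(k+1)^2\le d$, $D\le\beta^{4/15}$ and $e^{-\Lambda}\le\beta^{-b}$. We will construct a plan for which
$$r\ge N\beta^{-b}.\tag{10}$$
This suffices. If $N=n$, it gives $r\ge\rho/n$. Otherwise it gives $r\ge\frac12\beta^{bk/160-b}\ge\beta^{bk/400}$, and we have $bk\ge\frac12\sqrt{bd}$ and $b\ge\Lambda/(2\cdot10^6\log\beta)$.

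If $N\le\beta^b$, then (10) only requires $r\ge1$. The uniform plan forces this, since $\rho<n^2/2$. Assume from now on that $N>\beta^b$. Then $p^b\le N$ and $\delta N\ge N^{11/15}\ge24\log N$.

**(ii) An incidence graph.** A row is a word $(a_1,\dots,a_b)$ with blocks $a_l\in\{0,\dots,p-1\}^k$. Choose $N$ words such that any two agree in fewer than $b/2$ blocks. A greedy choice succeeds, since each chosen word excludes at most $2^bp^{bk/2}$ of the $p^{bk}$ words.

Choose $N$ columns $(z_l,t_l)_{l\le b}$ independently and uniformly, with $z_l\in\{0,\dots,p-1\}^k$ and $t_l\in\{0,\dots,D-1\}$. For a row and a column, let $F_l=\langle a_l,z_l\rangle-t_l$. Call the pair an *edge* if $F_l=0$ for all $l$. Each row has a $\operatorname{Binomial}(N,\delta)$ number of edges, which is below $\delta N/2$ with probability at most $e^{-\delta N/8}\le N^{-3}$.

For $\psi\in\mathbb F_p^b$, let $M_\psi$ be the matrix with entries $\exp(2\pi\mathrm i\sum_l\psi_lF_l/p)$. Call $\psi$ *good* if it has at least $b/2$ nonzero coordinates. For good $\psi$, any two rows differ in a block where $\psi_l\ne0$. The columns of $M_\psi$ are then independent vectors of squared norm $N$ whose second-moment matrix is the identity. By Lemma 9, $\|M_\psi\|_{\rm op}^2\le8N\log N$ except with probability $N^{-7}$. Fix columns for which all the degree bounds and norm bounds hold.

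Repeat each row and column $\lfloor n/N\rfloor$ or $\lceil n/N\rceil$ times to obtain an $n\times n$ array. Every row now has at least $\delta n/4$ edges, and $\|M_\psi\|_{\rm op}\le n\sqrt{32\log N/N}$ for good $\psi$.

The edge indicator is at most the average of $M_\psi$ over all $\psi$. By Markov's inequality, at most a fraction $2/p\le1/200$ of the $\psi$ are not good. For a good $\psi$, the sum of $M_\psi$ over a rectangle with $a$ entries has modulus at most $\|M_\psi\|_{\rm op}\sqrt a$. With $\zeta=32\cdot200^2\log N/N$, it follows that
$$\text{every rectangle with at least }\zeta n^2\text{ entries has edge density at most }1/100.\tag{11}$$

**(iii) The attention plan.** Put $\tau=b\log\beta$ and define the queries and keys by
$$x=\big((a_l,-\sqrt D)^{\otimes2}\big)_{l\le b},\qquad y=-\tau\big((z_l,t_l/\sqrt D)^{\otimes2}\big)_{l\le b}.$$
Their dimension is at most $d$, and $\langle x,y\rangle=-\tau\sum_lF_l^2$. Moreover,
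$$\|x\|\|y\|\le4\tau bD^2\le4d^2\beta^{1/5}\log\beta\le\beta .$$
Each softmax denominator is at least $\delta n/4$, so $T_{ij}\le4/(\delta n^2)$. The non-edges carry $T$-mass at most $4\beta^{-b}/\delta\le1/10$. The support of $S$ carries $T$-mass at most $4e^{-\Lambda}/\delta\le1/10$.

**(iv) Counting rank-one terms.** Write a non-negative rank-one term of $L$ as an integral of rectangles:
$$u_iv_j=\int_0^\infty\!\!\int_0^\infty1_{u_i>s}\,1_{v_j>s'}\,ds\,ds' .$$
Call an entry *exceptional* if, for some term of $L$, it lies in one of these rectangles that has fewer than $\zeta n^2$ entries. For a given term, sort $u$ and $v$ in decreasing order. Its exceptional entries then have positions satisfying $ij<\zeta n^2$. By the area under a hyperbola, there are at most $\zeta n^2(1+\log N)$ such positions. All exceptional entries together therefore carry $T$-mass at most $4r\zeta(1+\log N)/\delta$.

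Only rectangles covered by (11) contribute to non-exceptional entries. Hence $L$ has mass at most $\|L\|_1/100\le1/10$ on the non-exceptional edges. Summing $T-L-S$ over the non-exceptional edges outside the support of $S$ gives
$$\frac12\ge\|T-L-S\|_1\ge1-\frac3{10}-\frac{4r\zeta(1+\log N)}\delta .$$
Thus $r\ge\delta N/(C'\log^2N)$ for an absolute constant $C'$. Finally, $\delta\ge\beta^{-b+11/15}$ and $\log N\le d\log\beta\le\beta^{1/3}\log\beta$. So
$$r\ge N\beta^{-b}\,\frac{\beta^{1/15}}{C'\log^2\beta},$$
which proves (10) for large $d_0$. ∎

**Proof of Corollary 7:** (i) Here $\Lambda_\epsilon=O(\Lambda)$ and $\Lambda\le\sqrt{d\Lambda\log\beta}$, so Theorem 1 gives the upper bound. The condition on $n$ gives $\rho/n\ge\exp\sqrt{d\Lambda\log\beta}$, so Theorem 6 gives the lower bound.

(ii) Put $\Lambda_*=\log^2n/(d\log\beta)$, which lies in $[\log\beta,\log n]$. For the upper bound, take $\Lambda=a\Lambda_*$ with a small constant $a\le\frac12$. When $d$ is large, $\Lambda_\epsilon\le2\Lambda$, and (3) gives $\log r=O(\sqrt a\log n)\le\frac12\log n$. The size is at most $2n^2e^{-a\Lambda_*}$.

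For the lower bound, take $\Lambda=\Lambda_*/c^2$. If $\Lambda\le d\log\beta$, Theorem 6 gives a plan for which either $\|S\|_0>n^2e^{-\Lambda}$ or $r\ge ne^{-\Lambda}$. In both cases the size is at least $n^2e^{-\Lambda}$. If $\Lambda>d\log\beta\ge\log n$, then $M^*\ge1\ge n^2e^{-2\Lambda}$.

(iii) Take $\Lambda=a\log n/(A\log A)$ with a small constant $a$. For large $n$, (3) gives $\log r=O(\sqrt{a\log(e/a)}\,\log n)\le\frac12\log n$. The size is at most $n^{3/2}+n^2e^{-\Lambda}$. ∎
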